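# Boosting with Fewer Support Vectors: Efficient Weak-to-Strong Learning with Nearly Linear Dependence on the Inverse Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a base learning algorithm, given $n$ correctly labeled examples from any distribution, returns a classifier whose expected correlation with a binary target is at least $\gamma$. Boosting turns it into a vote determined by about $n/\gamma^2$ of the $m$ training examples, with generalization error about $n/(\gamma^2m)$. We give a polynomial-time algorithm that uses the same base learner as a black box and has expected error $\tilde O(n^{5/2}/(\gamma m))$. Nothing is assumed about the complexity of the base classifiers. Up to logarithmic factors, the dependence on $\gamma$ and $m$ is optimal, and the bound improves on boosting when $\gamma<n^{-3/2}$. The algorithm reruns the base learner on samples containing the test instance. In contrast, we show that every method which runs the base learner only on training instances has worst-case error of order at least $\min\{1,1/(\gamma^2m)\}$ for small $\gamma$, even when $n=1$. The proof of the upper bound extracts a positive semidefinite kernel from an arbitrary base learner and uses it to select a small set of support vectors.

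## 1 Introduction

Our subject is the number of examples needed to turn a *weak* learning algorithm into an accurate one. The weak algorithm, or *base learner*, receives $n$ examples and returns a classifier whose correlation with the correct label is at least $\gamma$ on average. We call $\gamma$ the *edge*. We have $m$ training examples and may run the base learner any polynomial number of times.

Schapire, Freund, Bartlett and Lee [16] bounded the generalization error of a vote in terms of its margins and the complexity of the base classifiers. In their Section 6, they compared boosting with support-vector machines and raised the possibility of a different analysis, which counts the training examples that determine the final classifier. Such an analysis needs no restriction on the base classifiers. For boosting, the count goes back to Freund [10]. There are $O(\log m/\gamma^2)$ rounds, each using $n$ examples, and so the error is $\tilde O(n/(\gamma^2m))$. Here and below, $\tilde O$ hides a constant and a fixed power of $\log m$. To our knowledge, no efficient method for general base learners has improved on the factor $1/\gamma^2$.

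There are two reasons to suspect that fewer support vectors should suffice. First, consider the base learner which takes one example $(x',y')$ and returns $x\mapsto y'k(x,x')$, where $k$ is a positive semidefinite kernel bounded by one. It has edge $\gamma$ on every distribution exactly when the data have Euclidean margin at least $\sqrt\gamma$. The perceptron algorithm then needs at most $1/\gamma$ support vectors [15]. However, this argument depends on the special form of the base learner.

Second, no learner can have edge greater than $n/d$ for all labelings of $d$ equally likely points. A weakly learnable class therefore has VC-dimension at most $n/\gamma$, and can be learned with expected error $O(n/(\gamma m))$ [11]; see Blanc et al. [4] for a discussion. However, this argument discards the base learner and searches the class. It gives no efficient algorithm, even when the base learner is efficient.

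In this paper, we show that nearly linear dependence on $1/\gamma$ can be achieved efficiently for every base learner. Our algorithm has expected error $\tilde O(n^{5/2}/(\gamma m))$. For fixed $n$, this is optimal up to logarithmic factors, and we prove that no conventional voting method can match it. Our dependence on $n$ is worse than that of boosting, so the improvement is confined to $\gamma<n^{-3/2}$. The running time is a polynomial of high degree, and we make no claim of practicality.

The main idea is the following. A base learner has a positive edge on true labels and no edge on random labels. We start from randomly labeled data and move weight onto true examples for as long as this can be done without raising the edge too much. The process must stop before all random labels have disappeared. At that point, the derivative of the edge assigns a *score* to every labeled instance, and all true training examples score above average. Consequently, for some $v$, roughly a fraction $\gamma/v$ of the labeled instances score at least $v$ below average, and these labels can be eliminated. (We ignore factors of $n$ here.)

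Approximating the scores to accuracy $v$ by random sampling, as in the proof of the margin bound [16], would take $1/v^2$ examples. Since $v$ can be as small as $\gamma$, this would lead back to $1/\gamma^2$. But at a local minimum the *second* derivative is a positive semidefinite kernel. We use this kernel to balance the sample, and show that about $1/v$ examples are enough. The cost per unit of progress is then $1/\gamma$, whatever the value of $v$.

Several ingredients come from earlier work. Vadhan [17] and Daskalakis and Golowich [7] derived learning algorithms from tests which distinguish true from random labels, by placing the test instance in the sample. Both obtain a weak learner and then boost it. Our sampling procedure is a variant of online thinning [8], of the self-balancing walk [2] and of kernel thinning [9]. The final counting argument is a standard transductive one [5].

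Other recent work addresses different questions. Da Cunha, Larsen and Ritzert [6] use compression to reduce logarithmic factors in bounds for voting classifiers. The optimal bounds of [13, 14] are stated in terms of the VC-dimension of the base classifiers. Alon et al. [1] reduce the number of rounds to nearly $1/\gamma$ when that dimension is bounded.

In Section 2, we state the main theorem and reduce it to the construction of a single elimination rule. In Section 3, we find the kernel, and in Section 4, we use it to select support vectors. Section 5 contains the lower bound for voting methods. In Section 6, we relate the algorithm to support-vector machines.

## 2 Generalization Error as a Function of the Edge

Let $X$ be an instance space and $c:X\to\{-1,+1\}$ an unknown target. A base learner $W$ is a randomized algorithm that maps $n\ge1$ labeled instances to a function $h:X\to[-1,1]$. For $0<\gamma\le1$, we call $W$ an *$(n,\gamma)$-weak learner for $c$* if, for every finitely supported distribution $\mu$ on $X$,
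$$\mathbf E[c(x)h(x)]\ge\gamma .$$
Here $h$ is trained on $n$ independent instances from $\mu$ labeled by $c$, and $x$ is a further independent instance from $\mu$.

For a binary classifier, this says that the expected error is at most $(1-\gamma)/2$. It holds, for example, if the error is at most $1/2-\gamma$ with probability at least $1-\gamma/2$. We assume nothing about the output of $W$ on mislabeled data. If it exceeds its time limit on such data, we stop it and take $h=0$. A run of $W$, an evaluation of $h$ and an arithmetic operation each count as one step.

**Theorem 1** *There is a randomized algorithm with the following property. It receives $n$, $\gamma$, $m\ge2$ training examples, a test instance, and black-box access to $W$, and it predicts a label in time polynomial in $m$. Suppose that $W$ is an $(n,\gamma)$-weak learner for $c$, that all instances are drawn independently from a distribution $\mathcal D$, and that the training examples are labeled by $c$. Then the probability of a wrong prediction, over the instances and the randomness of the algorithm, is*
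$$\tilde O\!\left(\frac{n^{5/2}}{\gamma m}\right).$$

All constants in asymptotic notation are absolute.

### 2.1 Elimination rules

Let $M$ be the largest even number not exceeding $m+1$. We may assume that $M\ge n^{5/2}/\gamma$ and that $M$ exceeds a large constant, since otherwise the algorithm can guess. Put $r=n+1$.

Arrange the test instance and $M-1$ training instances in random order as $x_1,\dots,x_M$. Choose a random set $I$ of $M/2$ indices, excluding that of the test instance. Only the labels in $I$ will be used. Define
$$Z=\{1,\dots,M\}\times\{-1,+1\},\qquad S=\{(i,c(x_i)):i\in I\},$$
where the pair $(i,y)$ stands for the example $(x_i,y)$.

Given $z_1,\dots,z_r\in Z$, permute them randomly, train $W$ on the first $n$, and compute $yh(x)$ on the last. Let $K(z_1,\dots,z_r)$ be the expected result.

The algorithm maintains a set $U$ of *undecided* indices. The symbol $*$ stands for a uniformly random pair from $U\times\{-1,+1\}$, drawn independently at each occurrence. For $u_1,\dots,u_r\in Z\cup\{*\}$, let
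$$J(u_1,\dots,u_r)=\mathbf E\,K(u_1,\dots,u_r)+\frac{\gamma}{2r}\,|\{j:u_j=*\}| .$$
This function is symmetric, and $|J|\le2$. We identify each symbol with the point mass on it and extend $J$ multilinearly to signed measures. Weak learning enters only through the relations
$$J(*,\dots,*)\le\gamma/2,\qquad J(\mu,\dots,\mu)\ge\gamma\quad\text{for every distribution $\mu$ on }S. \tag{1}$$
The first holds because a random label is independent of the prediction made for it.

When its arguments are distributions, $J$ is the mean of a bounded random variable that can be sampled with one run of $W$. It can therefore be estimated in polynomial time to any inverse-polynomial accuracy, with failure probability $e^{-\Omega(M)}$.

An *elimination rule of size $nk$* consists of $n$ lists, each containing $k$ symbols from $Z\cup\{*\}$, and a threshold $\theta\in[-5,5]$ which is a multiple of $M^{-2}$. The listed examples are its support vectors. If $\xi_1,\dots,\xi_n$ are the empirical distributions of the lists, the *score* of $z$ is $J(z,\xi_1,\dots,\xi_n)$.

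To apply the rule, we estimate the score of every pair in $U\times\{-1,+1\}$ to accuracy $M^{-2}$, and eliminate those whose estimate is below $\theta$. An index with an eliminated pair leaves $U$ and receives the other label, or $+1$ if both are eliminated.

**Lemma 2** *Suppose that $U$ is nonempty and $|U\cap I|\ge|U|/4$. There is a polynomial-time procedure which tries a sequence of elimination rules and, with probability at least $1-M^{-3}$, has a trial with the following outcome. No pair of $S$ is eliminated, a fraction $p>0$ of $U$ is decided, and the size of the rule is at most $p\cdot\tilde O(n^{5/2}/\gamma)$.*

We prove the lemma in Sections 3 and 4.

**Proof:** (of Theorem 1) Start with $U=\{1,\dots,M\}$. While the hypothesis of Lemma 2 holds, apply the lemma and adopt the outcome of a successful trial. Give the label $+1$ to any indices left at the end. There are at most $M$ stages, so the probability that one fails is at most $M^{-2}$.

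The fractions $p$ sum to at most $1+\frac12+\dots+\frac1M$. Hence the adopted rules, together with their trial numbers, can be encoded in at most $\ell=\tilde O(n^{5/2}/\gamma)$ bits.

Condition on $x_1,\dots,x_M$ and on the random bits reserved for applying the rule in each trial of each stage. The set $I$ is still a uniformly random half of the indices, and the test index is uniform outside $I$. Each code determines, without reference to $I$, the final set $U$ and the set $E$ of wrongly decided indices.

For a fixed set $T$, Hoeffding's inequality for sampling without replacement gives
$$\mathbf P\big[\,|T\cap I|\le|T|/4\,\big]\le e^{-|T|/8}.$$
The sets $U$ and $E$ produced by the algorithm both satisfy $|T\cap I|\le|T|/4$, the first by the stopping condition and the second because $E\cap I$ is empty. There are at most $2^{\ell+2}$ sets to consider. By the union bound, with probability at least $1-1/M$ each such set has at most $8(\ell+2+\ln M)$ elements. The test index thus lies in $U\cup E$ with probability $O((\ell+\ln M)/M)$. ∎

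### 2.2 Discussion of the bound

The dependence on $\gamma$ and $m$ cannot be improved, apart from logarithmic factors. Let $\gamma\le1/3$, and let $X$ consist of $d=\lfloor n(1-\gamma)/\gamma\rfloor$ points. Suppose that $W$ repeats the labels it has seen and predicts zero elsewhere. For every target and every $\mu$, its edge is
$$\sum_x\mu(x)\big(1-(1-\mu(x))^n\big)\ge\sum_x\frac{n\mu(x)^2}{1+n\mu(x)}\ge\frac n{n+d}\ge\gamma .$$
This base learner reveals nothing about the target. By the usual lower bound for $d$ shattered points [11], every algorithm has expected error $\Omega(\min\{1,n/(\gamma m)\})$ for some target and distribution.

## 3 A Kernel Hidden in the Base Learner

We now minimize $\Phi(w)=J(w,\dots,w)$ locally over distributions $w$ on $S\cup\{*\}$. For such a $w$, and for $z,u\in Z\cup\{*\}$, define
$$g(z)=J(z,w,\dots,w),\qquad H(z,u)=J(z,u,w,\dots,w),\qquad \kappa_z(u)=H(z,u)-g(z).$$
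The average of $g$ over $U\times\{-1,+1\}$ is $\bar g=g(*)-\gamma/(2r)$. Put $G(z)=g(z)-\bar g$.

Inner products and norms of functions on the support of $w$ are taken with respect to $w$. A function is *centered* if its mean is zero, as is the case for $\kappa_z$. We write $fw$ for the signed measure with density $f$, and we put $\phi_u=u-w$.

A *kernel for $w$* is a positive semidefinite bilinear form $B$ on the signed measures of total mass zero on the support of $w$, such that $B(\phi_u,\phi_u)\le16$ for all $u$ in the support. It defines a self-adjoint operator on centered functions by $(Af)(u)=B(\phi_u,fw)$. We have
$$\langle f,Af\rangle=B(fw,fw),\qquad \|Af\|_\infty\le4\langle f,Af\rangle^{1/2}, \tag{2}$$
the latter by the Cauchy–Schwarz inequality. In particular, the eigenvalues of $A$ lie in $[0,16]$.

Finally, a *scale* is a power of two in $[\gamma/(1024r),\,1/2]$. Every scale is $\Omega(1/M)$.

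**Lemma 3** *In polynomial time, and with probability at least $1-M^{-4}$, we can find a distribution $w$ on $S\cup\{*\}$ and a kernel for $w$ such that, for every $z\in S$ and every scale $v$,*
$$G(z)\ge\frac{\gamma}{4r}, \tag{3}$$
$$\big\langle\kappa_z,(A+v/r)^{-1}\kappa_z\big\rangle^{1/2}=O\!\left(1+\frac{G(z)}v\right). \tag{4}$$

Inequality (3) is a first-order optimality condition. Inequality (4) is a second-order condition which also covers examples of weight zero. It will show that a true example can have a score that is hard to estimate only if that score is large.

**Proof:** Let $\sigma=M^{-6}$, and let $a>0$ be a sufficiently small absolute constant.

*The search.* We maintain a distribution $\tilde w$, initially $*$. In each iteration, form $w$ by deleting the weights below $\sigma$ and renormalizing. Then $\|w-\tilde w\|_1\le2M\sigma$, so the values of $\Phi$ and the entries of $H$ at these two distributions differ by $O(M^{-4})$.

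Compute a symmetric estimate $\hat H$ of $H$ at $w$, accurate to $\sigma$ in every entry. Let $B$ be $\hat H$ plus the identity matrix, restricted to measures of mass zero on the support of $w$. For these measures,
$$H(\delta,\delta)\le B(\delta,\delta).$$
Also $B(\phi_u,\phi_u)\le16$, since the entries of the matrix are at most $4$ in absolute value.

We now form a list of candidates. If $B$ is not positive semidefinite, choose a measure $\delta$ in its domain with Euclidean norm one and $\hat H(\delta,\delta)<-1$. The candidates are then the distributions $\tilde w\pm\sigma\delta$.

Otherwise $B$ is a kernel for $w$, and there are two kinds of candidates. The first kind is $w+t_0(z-*)$, for $z\in S$ and $t_0=a\gamma/r^2$. For the second kind, take $z\in S$ and a scale $v$, let $\hat\kappa$ be the centered version of $\hat H(z,\cdot)$, and put
$$\rho=v/r,\qquad t=a\rho,\qquad f=(A+\rho)^{-1}\hat\kappa,\qquad V=\langle\hat\kappa,f\rangle .$$
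If $V\ge1$, let $\psi=-tf/\sqrt V$ and $\delta=\psi w$, and include
$$w+\delta,\qquad w-\delta,\qquad (1-t)(w+\delta)+tz. \tag{5}$$
We check below that all of these are distributions.

Estimate $\Phi$ at $\tilde w$ and at each candidate to accuracy $\sigma^2/10$. Move to a candidate whose estimated improvement is at least $3\sigma^2/10$, and stop if there is none. We assume from now on that all estimates have the stated accuracy, which holds with the required probability. Each move lowers $\Phi$ by at least $\sigma^2/10$, so there are $O(\sigma^{-2})$ iterations. At termination, no candidate improves on $\tilde w$ by $\sigma^2/2$.

*Positivity.* If $B$ were not positive semidefinite at termination, we would have
$$\Phi(\tilde w+\sigma\delta)+\Phi(\tilde w-\sigma\delta)-2\Phi(\tilde w)\le r(r-1)\sigma^2\big(-1+O(M^{-3})\big)+O\big((r\sigma\sqrt M)^4\big)\le-\sigma^2 .$$
One of the two candidates would then improve by $\sigma^2/2$. Hence $B$ is a kernel, and every candidate $w'$ satisfies
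$$\Phi(w')\ge\Phi(w)-O(M^{-4}). \tag{6}$$

*Proof of (3).* By (1), $\Phi(w)\le\gamma/2+O(M^{-4})$ throughout the search. If $w(*)<1$, comparing $w$ with its conditional distribution on $S$ gives $\Phi(w)\ge\gamma-4r\,w(*)$. Thus $w(*)\ge\gamma/(10r)\ge t_0$, and the candidates of the first kind are distributions. They satisfy
$$\Phi(w+t_0(z-*))-\Phi(w)=rt_0\,(g(z)-g(*))+O((rt_0)^2).$$
For small $a$ and large $M$, (6) now gives $g(z)\ge g(*)-\gamma/(4r)$, which is (3). Averaging over $w$ gives $\Phi(w)\ge g(*)-\gamma/(4r)\ge\bar g$, and therefore
$$g(z)-\Phi(w)\le G(z). \tag{7}$$

*Proof of (4).* The left side of (4) differs from $\sqrt V$ by at most $2\sigma/\sqrt\rho\le1$. It suffices to bound $\sqrt V$ when $V\ge1$.

We have $V=\langle f,Af\rangle+\rho\|f\|_2^2$ and $\rho f=\hat\kappa-Af$. By (2), $\rho\|f\|_\infty=O(\sqrt V)$. So $\|\psi\|_\infty=O(a)\le1/2$, and the measures in (5) are distributions. Moreover,
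$$H(\delta,\delta)\le\langle\psi,A\psi\rangle\le t^2,\qquad r\|\psi\|_2^2\le rt^2/\rho\le rt\le\tfrac14,\qquad H(z,\delta)=-t\sqrt V+O(\sigma).$$

The term of degree $j$ in the expansion of $\Phi(w+\delta)$ is
$$\mathbf E\Big[J(u_1,\dots,u_r)\sum_{|T|=j}\ \prod_{i\in T}\psi(u_i)\Big],$$
where the $u_i$ are independent with distribution $w$. The products are orthogonal, so this term has absolute value at most $2(r\|\psi\|_2^2)^{j/2}\le2(rt)^{j/2}$. The same bound holds when one argument of $J$ is fixed at $z$. Writing $w'=w+\delta$, we obtain
$$\Phi(w+\delta)+\Phi(w-\delta)-2\Phi(w)=r(r-1)H(\delta,\delta)+O((rt)^2)\le O((rt)^2),$$
$$J(z,w',\dots,w')=g(z)-(r-1)t\sqrt V+O(rt).$$
The first of these, together with (6) for $w\pm\delta$, shows that $|\Phi(w')-\Phi(w)|=O((rt)^2)$. Expanding in $t$ and using (7),
$$\begin{aligned}\Phi((1-t)w'+tz)-\Phi(w)&=rt\big(J(z,w',\dots,w')-\Phi(w)\big)+O((rt)^2)\\&\le rt\,G(z)-\tfrac12(rt)^2\sqrt V+O((rt)^2).\end{aligned}$$
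By (6), it follows that $\sqrt V=O(1+G(z)/(rt))$. Since $rt=av$, this proves (4). ∎

## 4 Selecting the Support Vectors

The distribution $w$ may involve every training example. In this section, we replace it by short lists. For random variables, $\|\cdot\|_q$ denotes the usual $L_q$ norm.

### 4.1 Balanced sampling

Fix $w$ and a kernel $B$ for it. Let $k$ be the desired length of a list, and let $q\ge4$ satisfy $e^q\ge\max\{M,k\}$. Put $\eta=a'/q^2$, where $a'>0$ is a small absolute constant.

We sample symbols one at a time, favoring those which correct the error made so far. Start with the signed measure $e_0=0$. At step $t=1,\dots,k$, let
$$\beta_t(u)=\eta B(e_{t-1},\phi_u),\qquad \Gamma_t=\max_u|\beta_t(u)|.$$
The function $\beta_t$ is centered. If $\Gamma_t\le1/2$, draw $u_t$ from the distribution $(1-\beta_t)w$ and set $e_t=e_{t-1}+\phi_{u_t}$. Otherwise the procedure *fails*. For the purpose of analysis, we let it continue after a failure by drawing $u_t$ from $w$ and setting $e_t=e_{t-1}+(1-\beta_t(u_t))\phi_{u_t}$.

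Let $\xi=w+e_k/k$. If no step fails, $\xi$ is the empirical distribution of $u_1,\dots,u_k$. We write $e(f)$ for the integral of $f$ against $e$. For centered $f$, define
$$N(f)=\big\langle f,(\eta A+1/k)^{-1}f\big\rangle^{1/2}\le\sqrt k\,\|f\|_2 .$$

**Lemma 4** *The procedure fails with probability at most $ke^{-q}$. Moreover, $\mathbf E\,\xi=w$, and for every centered $f$,*
$$\|e_k(f)\|_2=\Theta(N(f)),\qquad \|e_k(f)\|_q=O\big(q\,(N(f)+\|f\|_q)\big).$$

The proof uses the Burkholder–Rosenthal inequality [12]. It states that martingale differences $D_s$ satisfy, for $q\ge2$,
$$\Big\|\sum_sD_s\Big\|_q\le O(q)\left(\Big\|\Big(\sum_s\mathbf E[D_s^2\mid\text{past}]\Big)^{1/2}\Big\|_q+\Big(\sum_s\|D_s\|_q^q\Big)^{1/q}\right).$$

**Proof:** Whether or not step $s$ fails,
$$\mathbf E[e_s(f)\mid\text{past}]=e_{s-1}((1-\eta A)f).$$
Put $f_j=(1-\eta A)^jf$. For $t\le k$, it follows that $e_t(f)$ is the sum of the martingale differences
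$$D_s=e_s(f_{t-s})-e_{s-1}(f_{t-s+1}),\qquad s=1,\dots,t.$$
In particular, $\mathbf E\,e_k=0$.

Each $D_s$ equals $(e_s-e_{s-1})(f_{t-s})$ minus its conditional mean. Its conditional $L_p$ norm is therefore at most $2(1+\Gamma_s)\|f_{t-s}\|_p$ for $p\in\{2,q\}$. When $\Gamma_s\le1/2$, its conditional variance is at least $\|f_{t-s}\|_2^2/2$, because $u_s$ has density at least $1/2$ with respect to $w$.

The eigenvalues $\lambda$ of $\eta A$ lie in $[0,1/2]$, where $\sum_{j<k}(1-\lambda)^{2j}=\Theta(1/(\lambda+1/k))$. Thus
$$\sum_{j<k}\|f_j\|_2^2=\Theta(N(f)^2). \tag{8}$$
For $j\le k$, we can write $f-f_j=Ah$ with $h=\eta\sum_{i<j}f_i$. Since
$$\lambda\Big(\sum_{i<j}(1-\lambda)^i\Big)^2\le\frac2{\lambda+1/k},$$
we have $\langle h,Ah\rangle\le2\eta N(f)^2$. By (2), $\|f_j\|_q\le\|f\|_q+O(N(f))$. The Burkholder–Rosenthal inequality, Minkowski's inequality and $k^{1/q}\le e$ now give
$$\|e_t(f)\|_q\le O(q)\Big(1+\max_{s\le t}\|\Gamma_s\|_q\Big)\big(N(f)+\|f\|_q\big). \tag{9}$$

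It remains to control $\Gamma_s$. We have $\beta_{t+1}(u)=\eta\,e_t(b_u)$, where $b_u(u')=B(\phi_{u'},\phi_u)$. Here $b_u=Ah$ for the density $h$ of $\phi_u$, and $\langle h,Ah\rangle\le16$. Hence $N(b_u)^2\le16/\eta$ and $\|b_u\|_\infty\le16$. Taking a maximum over at most $M$ symbols costs a factor $M^{1/q}\le e$ in $L_q$. So (9) gives
$$\|\Gamma_{t+1}\|_q\le O(q\sqrt\eta)\Big(1+\max_{s\le t}\|\Gamma_s\|_q\Big).$$
If $a'$ is small enough, induction from $\Gamma_1=0$ shows that $\|\Gamma_t\|_q\le1/10$ for all $t\le k$. Markov's inequality gives $\mathbf P[\Gamma_t>1/2]\le e^{-q}$. The $L_q$ bound follows from (9). Both $L_2$ bounds follow from (8) and the orthogonality of the $D_s$. ∎

### 4.2 Replacing all the arguments

The score depends on $n$ lists at once. The next lemma bounds their interactions by a quantity that does not grow with $n$.

**Lemma 5** *Let $q\ge4$ and $0<\epsilon\le1/(32q)$. Let $\xi$ be a random signed measure on the support of $w$, with total mass one and mean $w$. Suppose that $\|\xi(f)\|_p\le\epsilon\|f\|_p$ for all centered $f$ and $p\in\{2,q\}$. Let $\xi_1,\dots,\xi_n$ be independent copies of $\xi$, and let $F$ be a function of $n$ symbols with $|F|\le2$, extended multilinearly. Then*
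$$F(\xi_1,\dots,\xi_n)=F(w,\dots,w)+\sum_{j=1}^nF(w,\dots,\xi_j-w,\dots,w)+R,$$
*where $\xi_j-w$ occupies position $j$, and $\|R\|_q=O(q^2\epsilon^2)$.*

The proof is in Appendix A.

### 4.3 Constructing the rule

**Proof:** (of Lemma 2) Obtain $w$ and $B$ from Lemma 3. The function $G$ has average zero on $U\times\{-1,+1\}$. By (3), it is at least $\gamma/(4r)$ on at least one eighth of these pairs. Its negative part therefore has average at least $\gamma/(32r)$.

Values of the negative part below $\gamma/(64r)$ contribute at most $\gamma/(64r)$ to this average. The others lie in $O(\log M)$ dyadic ranges, since $|G|\le4$. So there is a scale $v$ for which
$$Z^-=\{z\in U\times\{-1,+1\}:G(z)\le-8v\}$$
satisfies
$$\frac{|Z^-|}{2|U|}=\Omega\!\left(\frac{\gamma}{rv\log M}\right). \tag{10}$$
The procedure tries every scale, and we analyze this one.

Let $q=\lceil10\ln M\rceil$ and $k=\lceil Cq^4\sqrt r/v\rceil$, where $C$ is a large absolute constant. Until $C$ is fixed below, implied constants do not depend on it. Run balanced sampling independently $n$ times, and define
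$$\Delta_z=J(z,\xi_1,\dots,\xi_n)-g(z).$$
By independence and multilinearity, $\mathbf E\Delta_z=0$. By Lemma 4, we may apply Lemma 5 with $\epsilon=O(q/\sqrt k)$. This gives
$$\Delta_z=Y_z+R_z,\qquad Y_z=\sum_{j=1}^n\xi_j(\kappa_z),\qquad \|R_z\|_q=O(q^4/k).$$

Independent mean-zero variables satisfy the Marcinkiewicz–Zygmund bound $\|\sum_jT_j\|_q=O(\sqrt q)(\sum_j\|T_j\|_q^2)^{1/2}$. Since $|\kappa_z|\le4$, Lemma 4 yields, for every $z\in Z$,
$$\|Y_z\|_2=\Theta\!\left(\frac{\sqrt n\,N(\kappa_z)}k\right),\qquad \|\Delta_z\|_q=O\!\left(q^{3/2}\|Y_z\|_2+\frac vC\right). \tag{11}$$

*True training examples survive.* Both $\eta$ and $r/(kv)$ are at least $1/(2Cq^4)$. Hence, as operators,
$$\eta A+1/k\ \ge\ \frac{A+v/r}{2Cq^4}.$$
For $z\in S$, (4) gives $N(\kappa_z)=O(\sqrt C\,q^2(1+G(z)/v))$. Substituting in (11),
$$\|\Delta_z\|_q=O\big((v+G(z))/\sqrt C\big).$$
Fix $C$ so large that this is at most $(v+G(z))/e$. By Markov's inequality and Lemma 4, with probability at least $1-(M+nk)e^{-q}\ge1-M^{-5}$, no sampling run fails and every $z\in S$ has score at least $\bar g-v$.

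*Many other pairs are eliminated.* We claim that every $z\in Z$ satisfies
$$\mathbf P[\Delta_z\le v]=\Omega(q^{-6}). \tag{12}$$
If $\|\Delta_z\|_2\le v/2$, this follows from Chebyshev's inequality. Otherwise $\|Y_z\|_2\le\|\Delta_z\|_2+\|R_z\|_2=O(\|\Delta_z\|_2)$, and (11) gives $\|\Delta_z\|_4=O(q^{3/2}\|\Delta_z\|_2)$. For a nonzero variable $\Delta$ of mean zero, Hölder's inequality gives
$$\frac{\|\Delta\|_2^3}{\|\Delta\|_4^2}\le\mathbf E|\Delta|\le2\|\Delta\|_2\,\mathbf P[\Delta<0]^{1/2},$$
which proves (12).

The expected fraction of $Z^-$ with score at most $\bar g-7v$ is therefore $\Omega(q^{-6})$. A fraction cannot exceed one, so it is $\Omega(q^{-6})$ with probability $\Omega(q^{-6})$. This remains true after we exclude the event of probability $M^{-5}$ above. Repeat the sampling $O(q^7)$ times, so that some repetition succeeds with probability at least $1-M^{-4}$.

For each repetition, try every permitted threshold. One of them lies in $[\bar g-5v,\ \bar g-3v]$. Except with exponentially small probability, all scores are estimated to within $M^{-2}\le v$. In a successful repetition, this threshold eliminates no pair of $S$ and a fraction $\Omega(q^{-6})$ of $Z^-$. By (10), the fraction of $U$ decided is $p=\Omega(\gamma/(rvq^7))$. The size of the rule is
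$$nk=O(n^{3/2}q^4/v)=p\cdot O(n^{5/2}q^{11}/\gamma).\qquad∎$$

## 5 Why Voting Needs More Examples

Our algorithm passes the test instance to the base learner through the symbol $*$. Call a method *conventional* if it trains the base learner only on instances from the training set. It may label these instances as it likes, inspect the resulting classifiers everywhere, and combine them arbitrarily with unlimited computation. AdaBoost with resampling, boost-by-majority and bagging are all conventional.

**Theorem 6** *Let $0<\gamma\le1/10$ and $m\ge1$. For every conventional method using $m$ examples from the space $X=\{0,1,\dots,2m\}$, there are a distribution, a target $c$, and a $(1,\gamma)$-weak learner for $c$ on which its expected error is $\Omega(\min\{1,1/(\gamma^2m)\})$.*

**Proof:** Let $p=\min\{1,1/(100\gamma^2m)\}$. Put mass $1-p$ on $0$ and spread the rest uniformly over the other points. Choose $c$ uniformly at random. For $x<x'$, choose $\Psi(x,x')$ independently with density $\varphi(s)=2\cos^2(\pi s)$ on $[-1/2,1/2]$. Set $\Psi(x',x)=-\Psi(x,x')$ and $\Psi(x,x)=0$.

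Given the instance $x'$ with either label, the base learner returns
$$h_{x'}(x)=c(x)\big(\gamma+\Psi(x,x')\big).$$
By antisymmetry, $\mathbf E\,\Psi(x,x')=0$ whenever $x$ and $x'$ are independent and identically distributed. So, for every choice of $c$ and $\Psi$, this is a $(1,\gamma)$-weak learner for $c$.

Condition on the training instances, and let $s$ be the number of distinct ones. Give the method their labels and all $s$ base classifiers. For an unseen $x$, the only information about $c(x)$ lies in the $s$ values $h_{x'}(x)$. Given $c(x)$, these are independent with density $\varphi(\cdot-c(x)\gamma)$.

The derivative of $\sqrt\varphi$ has squared $L_2$ norm $\pi^2$. The Hellinger affinity of the two possible densities therefore satisfies
$$\int\sqrt{\varphi(u-\gamma)\varphi(u+\gamma)}\,du\ge1-2\pi^2\gamma^2 .$$
For $s$ observations, the affinity $\alpha_s$ is at least $1-2\pi^2\gamma^2s$. By Le Cam's inequality, any guess of $c(x)$ is wrong with probability at least $\alpha_s^2/4$.

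Since $\mathbf E s\le1+pm$, we have $\mathbf E\alpha_s\ge0.6$. The unseen points always have total mass at least $p/2$. The expected error is thus at least $(p/2)(0.6)^2/4\ge p/25$, and some fixed choice of $c$ and $\Psi$ gives at least this value. ∎

The same conclusion holds for binary base classifiers, obtained by rounding $h_{x'}$ at random. Theorems 1 and 6 together show that, for $n=1$ and a sufficiently small constant error, about $1/\gamma$ examples suffice in polynomial time, while conventional methods need order $1/\gamma^2$.

## 6 Relation to Support-Vector Machines and Refutation

Return to the base learner $x\mapsto y'k(x,x')$ of the introduction. Every term of $K$ involving a random label averages to zero. If $w$ gives weight $\alpha_i$ to the $i$th training example, then
$$\Phi(w)=\sum_{i,j}\alpha_i\alpha_jy_iy_jk(x_i,x_j)-\frac\gamma2\sum_i\alpha_i+\frac\gamma2 .$$
Up to scaling and an additive constant, this is the dual objective of the maximal margin classifier without an offset [18]. The search of Section 3 extends that optimization problem to an arbitrary base learner. The objective is in general no longer convex or quadratic, but Lemma 3 recovers enough positivity at a local minimum.

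Even for $n=1$, Theorem 1 goes beyond the perceptron bound, since $k$ need be neither symmetric nor positive semidefinite. Balcan and Blum [3] learn with general similarity functions under a condition on a single distribution, using a number of examples of order $1/\gamma^2$. When the edge holds for every distribution, as it does in boosting, nearly $1/\gamma$ examples suffice.

The proof used the base learner only through (1). It therefore applies to any randomized test on $r\ge2$ examples, with values in $[-1,1]$, whose mean under every instance distribution is at least $\gamma$ on correct labels and at most zero on random labels. Such a test is a *refutation algorithm*, of the kind studied by Vadhan [17], and it yields expected error $\tilde O(r^{5/2}/(\gamma m))$.

For instance, suppose that we can test whether a sample is consistent with a class of partial functions of VC-dimension $d\ge1$, and that the data are realizable by the class. Take $r=2d+1$, and return $+1$ for a consistent sample and $-1$ otherwise. By Sauer's lemma, at most half of all labelings of $r$ instances are consistent, so we may take $\gamma=1$. The resulting error is $\tilde O(d^{5/2}/m)$. The bound of Daskalakis and Golowich [7] for this oracle has $d^3$ in place of $d^{5/2}$.

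## 7 Open Problems

A factor of $n^{3/2}$, apart from logarithms, separates Theorem 1 from the lower bound of Section 2.2. Can a polynomial-time algorithm achieve error $\tilde O(n/(\gamma m))$? This would improve on the bound for boosting for every $n$.

Our search also requires very accurate estimates and is repeated for each test instance. It would be interesting to know whether a simple incremental procedure, closer to the perceptron algorithm, has a similar guarantee.

## A Proof of Lemma 5

We follow the usual pattern of a hypercontractivity argument, proving an inequality for one coordinate and then applying it to each coordinate in turn.

For complex $u$, let $\chi(u)=|1+u|^q-1-q\operatorname{Re}u$. We first show that
$$|u/4|^2+|u/4|^q\le\chi(u)\le|2qu|^2+|2qu|^q . \tag{13}$$
Taylor's theorem gives $\chi(u)\le\frac12q^2|u|^2(1+|u|)^{q-2}$. This is at most $|2qu|^2$ if $|u|\le1/q$, and at most $|2qu|^q$ otherwise.

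Bernoulli's inequality, applied to $(1+2\operatorname{Re}u+|u|^2)^{q/2}$, gives $\chi(u)\ge2|u|^2$. This proves the lower bound for $|u|\le4$. If $|u|=4s$ with $s>1$, then
$$\chi(u)\ge(3s)^q-1-4qs\ge2s^q\ge s^2+s^q .$$

Now let $T$ and $T'$ be complex random variables of mean zero with $\|T'\|_p\le\|T\|_p/(8q)$ for $p\in\{2,q\}$. By (13), $\mathbf E\chi(T')\le\mathbf E\chi(T)$. After rescaling, this gives
$$\|b+T'\|_q\le\|b+T\|_q$$
for every complex $b\ne0$. The same inequality holds for $b=0$ by assumption.

Put $\Lambda=1/(16q\epsilon)\ge2$, and let $\lambda$ be complex with $|\lambda|\le\Lambda$. For a complex function $f$, take
$$b=w(f),\qquad T=f(u)-b\ \text{ with }u\sim w,\qquad T'=\lambda\,\xi(f-b).$$
Applying the hypothesis of the lemma to real and imaginary parts gives $\|T'\|_p\le2\epsilon\Lambda\|T\|_p=\|T\|_p/(8q)$. Hence
$$\big\|(w+\lambda(\xi-w))(f)\big\|_q\le\|f\|_q .$$

Apply this inequality to one argument of $F$ at a time, conditioning on the others. The random polynomial
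$$P(\lambda)=F\big(w+\lambda(\xi_1-w),\dots,w+\lambda(\xi_n-w)\big)$$
then satisfies $\|P(\lambda)\|_q\le2$ whenever $|\lambda|\le\Lambda$. By Cauchy's formula and Minkowski's inequality, its coefficient of degree $j$ has $L_q$ norm at most $2\Lambda^{-j}$. The remainder $R$ is the sum of the coefficients of degree at least two, so
$$\|R\|_q\le4\Lambda^{-2}=O(q^2\epsilon^2).\qquad∎$$
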